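\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\sat}{sat}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\title{\LARGE \bf
A short proof of the cycle criterion for load balancing in distribution networks with flow constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a distribution network whose edge flows are set by saturated proportional-integral controllers with unit gains. A theorem of Wei and van der Schaft gives asymptotic load balancing on a strongly connected graph if the edges can be split into non-overlapping cycles, on each of which the constraint intervals share an interior point. We give a short and complete proof. It applies to every $C^2$ Hamiltonian with positive definite Hessian that has a balanced state; without such a state the target set is empty. The proof subtracts a circulation that makes every edge bi-directional. Under the same assumptions on the controller and the Hamiltonian, we also recover the known necessary and sufficient condition for weakly connected graphs.
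\end{abstract}

\section{INTRODUCTION}

This paper concerns a network in which a commodity is stored at the vertices of a directed graph and transported along its edges. The flow on each edge is confined to a closed interval and is set by a local proportional-integral (PI) controller with unit gains. The control objective is load balancing: the partial derivatives of a convex storage Hamiltonian $H$ should tend to a common value. The main theorem of Wei and van der Schaft in \cite[Theorem 8]{WS} asserts that this happens under a condition on the cycles of an augmented graph. Our aim is a simple proof of that theorem.

In \cite{WS} the proof is only sketched. The closest earlier work, and the simplest detailed proof known to us, is \cite[Lemma 7 and Theorem 8]{WSgraphic}, where the same authors obtain a necessary and sufficient {\it interior point condition}. Both papers first make every edge uni-directional, and their Lyapunov function is then not radially unbounded. In \cite{WSgraphic} a feasible flow is decomposed into circuits. The function is bounded from below along trajectories by sorting the diverging edges and using a conserved quantity. Further arguments show that trajectories are bounded and that the dissipation tends to zero. Finally, the saturation pattern on the invariant set is analyzed.

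We normalize in the opposite direction. Subtracting a suitable circulation makes every edge {\it bi-directional}. The Lyapunov function is then radially unbounded by inspection, and the invariant set is found by noting that a bounded motion with constant velocity is at rest. This replaces all the steps just listed.

The ingredients are not new. The Lyapunov function and its derivative are due to Wei and van der Schaft \cite{WS2013,WS,WSgraphic}. They treated bi-directional constraints in \cite{WS2013}, a case which we prove from scratch, and they noted the freedom to translate the constraints by a circulation \cite[Remark 4]{WSgraphic}. Scholten, De Persis and Tesi \cite{SDT} center saturations at a strictly feasible flow for a different closed loop, with controlled inputs at the vertices. Our contribution is to show that this one translation reduces the convergence theorems of \cite{WS} and \cite{WSgraphic} to the bi-directional case, and to give the resulting short proof.

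Section II fixes notation. Section III gives the model and the assumptions on $H$, namely a continuous positive definite Hessian and the existence of a balanced state. Section IV describes the translation and the cycle condition. Section V proves the theorem of \cite{WS} (Lemma \ref{bidir} and Theorem \ref{main}) and then, as a supplement, that of \cite{WSgraphic}. Section VI concludes.

\section{Preliminaries and notation}

Let $\mathcal{G}$ be a directed graph with $n$ vertices and $m$ edges, possibly with parallel edges but without self-loops. Column $i$ of its {\it incidence matrix} $B\in\mathbb{R}^{n\times m}$ has the entry $1$ at the head of edge $i$, the entry $-1$ at its tail, and zeros elsewhere. Thus $\mathds{1}^TB=0$, where $\mathds{1}$ is the vector of ones. If $\mathcal{G}$ is {\it weakly connected}, that is, connected when directions are ignored, then $\ker B^T=\spa\{\mathds{1}\}$. Strongly connected graphs are weakly connected. A {\it cycle} is a closed directed path without repeated vertices. A {\it circulation} is a vector $z\in\mathbb{R}^m$ with $Bz=0$, meaning that inflow equals outflow at every vertex.

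We use LaSalle's invariance principle in the following form (\cite[Theorem 4.4]{Khalil}, applied to sublevel sets). Consider a locally Lipschitz differential equation on $\mathbb{R}^N$ and a $C^1$ function $V$ with compact sublevel sets and $\dot V\leq0$. Then every trajectory exists and is bounded for $t\geq0$, and it converges to the largest invariant subset of $\{\dot V=0\}$.

\noindent{\bf Notation}: Inequalities between vectors hold entrywise. For $a<b$, the vector $\sat(w;a,b)$ has entries $\min\{b_i,\max\{a_i,w_i\}\}$. We write $\nabla H$ for the gradient and $\nabla^2H$ for the Hessian. Convergence to a set means that the distance to it tends to zero.

\section{The network model with saturated PI controller}

Let $u^-<u^+$ in $\mathbb{R}^m$ be the flow bounds. The closed-loop system of \cite{WS} has storage variables $x\in\mathbb{R}^n$ and controller states $x_c\in\mathbb{R}^m$, and reads
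\begin{equation}\label{sys}
\begin{aligned}
\dot x&=Bu, & u&=\sat(-y-x_c;u^-,u^+),\\
\dot x_c&=y, & y&=B^T\nabla H(x).
\end{aligned}
\end{equation}
The load balancing set is
\begin{equation}\label{target}
\begin{aligned}
\mathcal{E}_{\mathrm{tot}}=\{(x,x_c)\mid{}&\nabla H(x)\in\spa\{\mathds{1}\},\\
&B\sat(-x_c;u^-,u^+)=0\}.
\end{aligned}
\end{equation}
We make two assumptions on $H:\mathbb{R}^n\to\mathbb{R}$.

\smallskip
\noindent{\bf (H1)} $H$ is $C^2$ and $\nabla^2H(x)$ is positive definite for all $x$.

\smallskip
\noindent{\bf (H2)} There is a {\it balanced state}, that is, a point $\bar x$ with $\nabla H(\bar x)=\bar\alpha\mathds{1}$ for some $\bar\alpha\in\mathbb{R}$.

\smallskip
\begin{remark}
(H1) is the standing assumption of \cite{WS}, and it makes (\ref{sys}) locally Lipschitz. (H2) is not stated in \cite{WS}, but the theorem needs it: if it fails, as for $H(x)=e^{x_1}+e^{-x_2}$, then $\mathcal{E}_{\mathrm{tot}}$ is empty. So (H2) excludes no case in which the conclusion can hold. It is automatic when $H$ is radially unbounded, as in the proof in \cite{WSgraphic}.
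\end{remark}

As is customary for port-Hamiltonian systems \cite{vdS}, we work with the shifted Hamiltonian
\begin{equation}\label{shifted}
\bar H(x)=H(x)-H(\bar x)-\bar\alpha\mathds{1}^T(x-\bar x).
\end{equation}
It is strictly convex and vanishes at $\bar x$ together with its gradient, so it is positive elsewhere. It is also radially unbounded. Indeed, if $\mu>0$ is its minimum on the sphere $\|x-\bar x\|=1$, then convexity gives $\bar H(x)\geq\mu\|x-\bar x\|$ outside that sphere.

\section{Translating and splitting the flow constraints}

For all $w,z\in\mathbb{R}^m$ we have
\begin{equation}\label{translate}
\sat(w;u^-,u^+)=z+\sat(w-z;u^--z,u^+-z).
\end{equation}
If $z$ is a circulation, the first term on the right vanishes on multiplication by $B$. Hence the substitution
\begin{equation}\label{subst}
x_c\mapsto x_c+z,\qquad u^\pm\mapsto u^\pm-z
\end{equation}
carries the system (\ref{sys}) and the set (\ref{target}) to the system and the set for the new bounds. We call a circulation {\it interior} if $u^-<z<u^+$. In that case each new interval contains $0$ in its interior, so every edge is bi-directional.

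Constant in/outflows add a term $Ed$ to $\dot x$. Under the matching condition $Ed\in\im B$, the substitution (\ref{subst}) with $Bz=-Ed$ removes this term. As in \cite{WS}, we therefore state all results for (\ref{sys}).

Next we recall the hypothesis of \cite{WS}. To {\it split} edge $i$ is to replace it by $T_i\geq2$ parallel copies with intervals
\begin{equation}\label{split}
[u_i^-,b_2],\ [0,b_3-b_2],\ \ldots,\ [0,u_i^+-b_{T_i}],
\end{equation}
where $u_i^-<b_2<\cdots<b_{T_i}<u_i^+$. An edge that is not split counts as its own single copy. In either case, the lower endpoints of the copies sum to $u_i^-$ and the upper endpoints sum to $u_i^+$.

We say that the {\it cycle condition} holds if, after some edges are split, the edges of the augmented graph can be partitioned into cycles $\tilde C_1,\ldots,\tilde C_k$ such that, for each $j$, the intersection of the intervals on $\tilde C_j$ has non-empty interior. In \cite{WS} it is also required that $u^-\geq0$ and that the numbers $T_i$ come from a minimal cover of $\mathcal{G}$ by cycles. We need neither restriction.

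\section{Convergence conditions for the closed-loop system}

The only analysis needed for convergence concerns bi-directional edges.

\begin{lemma}\label{bidir}
Let $\mathcal{G}$ be weakly connected, let (H1) and (H2) hold, and suppose that $u^-<0<u^+$. Then every trajectory of (\ref{sys}) is bounded for $t\geq0$ and converges to $\mathcal{E}_{\mathrm{tot}}$.
\end{lemma}

\begin{proof}
Put $w=-y-x_c$ and consider the $C^1$ function
\begin{equation}\label{V}
V(x,x_c)=\bar H(x)+\sum_{i=1}^m\int_0^{w_i}\sat(s;u_i^-,u_i^+)\,ds .
\end{equation}
Since $u_i^-<0<u_i^+$, the $i$-th integral is nonnegative and tends to $+\infty$ as $|w_i|\to\infty$. A bound on $V$ therefore bounds $x$ and $w$, and hence also $x_c=-w-B^T\nabla H(x)$. So the sublevel sets of $V$ are compact. From $\mathds{1}^TB=0$ we get $\frac{d}{dt}\bar H=u^Ty$. Since $\dot y=B^T\nabla^2H(x)\dot x$ and $Bu=\dot x$,
\begin{equation}\label{Vdot}
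\dot V=u^Ty+u^T(-\dot y-y)=-\dot x^T\nabla^2H(x)\,\dot x\leq0 .
\end{equation}
By LaSalle's principle, every trajectory is bounded and converges to the largest invariant set on which $\dot x=0$.

Along a trajectory in this set, $x$ is constant. Hence $y$ is constant and $x_c(t)=x_c(0)+ty$. As $x_c$ is bounded, $y=0$. Thus $\nabla H(x)\in\ker B^T=\spa\{\mathds{1}\}$ and $B\sat(-x_c;u^-,u^+)=\dot x=0$. The invariant set therefore lies in $\mathcal{E}_{\mathrm{tot}}$.
\end{proof}

We can now prove the main theorem of \cite{WS}.

\begin{theorem}\label{main}
Let $\mathcal{G}$ be strongly connected, let (H1) and (H2) hold, and suppose that the cycle condition is satisfied. Then every trajectory of (\ref{sys}) is bounded for $t\geq0$ and converges to $\mathcal{E}_{\mathrm{tot}}$.
\end{theorem}

\begin{proof}
For each $j$, choose a number $c_j$ interior to all the intervals on $\tilde C_j$, and send the flow $c_j$ around $\tilde C_j$. Let $z_i$ be the total flow on the copies of edge $i$. A flow around a cycle is conserved at every vertex, so $Bz=0$. Each copy lies on exactly one cycle, so its flow is strictly between the endpoints of its interval. Summing over the copies gives $u_i^-<z_i<u_i^+$. Thus $z$ is an interior circulation, and after the substitution (\ref{subst}) Lemma \ref{bidir} applies.
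\end{proof}

\begin{remark}
Under the normalization $u_i^-\geq0$ of \cite{WS,WSgraphic}, the $i$-th integral in (\ref{V}) does not grow as $w_i\to-\infty$, and it tends to $-\infty$ if $u_i^->0$. This is the difficulty that (\ref{subst}) removes. In the original coordinates, the substitution adds $z^Tx_c$ and a constant to (\ref{V}). The quantity $z^Tx_c$ is the conserved one used in the estimates of \cite[Lemma 7]{WSgraphic}.
\end{remark}

The cycles were used only to produce an interior circulation. Such a circulation may exist even when the cycle condition fails.

\begin{exmp}
The last example of \cite{WS} has the edges $1\to2$, $2\to3$, $3\to1$, $1\to4$, $4\to3$. The third edge has the interval $[0.5,0.8]$ and the others have $[0.3,1]$. It is noted there that no suitable splitting exists, and convergence is illustrated by simulation. The vector $z=(0.35,0.35,0.7,0.35,0.35)^T$ is an interior circulation. So (\ref{subst}) and Lemma \ref{bidir} prove convergence for every $H$ satisfying (H1) and (H2).
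\end{exmp}

The rest of this section is not needed for Theorem \ref{main}. It shows that the same proof covers the stronger result \cite[Theorem 8]{WSgraphic}. The {\it interior point condition} of that paper asks for a circulation $z$ with $u^-\leq z\leq u^+$, where both inequalities are strict on the edges of some spanning tree (directions ignored). Interiority conditions of this kind are familiar from the stabilizability of production-distribution systems \cite{BMU}.

\begin{theorem}\label{iff}
Let $\mathcal{G}$ be weakly connected and let (H1) and (H2) hold. The following are equivalent:
\begin{enumerate}
\item[(a)] there is an interior circulation;
\item[(b)] the interior point condition holds;
\item[(c)] every trajectory of (\ref{sys}) converges to $\mathcal{E}_{\mathrm{tot}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (a) implies (b). Conversely, take $z$ and a spanning tree as in (b). On the edges outside the tree, put $v_i=-1$ if $z_i=u_i^+$ and $v_i=1$ otherwise. Every column of $B$ is a signed sum of the columns along a path in the tree, so the remaining entries of $v$ can be chosen to give $Bv=0$. For small $\varepsilon>0$, the circulation $z+\varepsilon v$ is interior.

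{\it Sufficiency}: (a) implies (c) by (\ref{subst}) and Lemma \ref{bidir}.

{\it Necessity}: Suppose that (a) fails. If a non-empty open convex set misses a subspace, then some linear functional vanishes on the subspace and is positive on the set \cite[Theorem 11.2]{Rock}. Apply this to the box $\{u\mid u^-<u<u^+\}$ and to $\ker B$. Since $(\ker B)^\perp=\im B^T$, we obtain $p$ with $B^Tp\neq0$ and $p^TBu\geq0$ whenever $u^-\leq u\leq u^+$. After subtracting a multiple of $\mathds{1}$ from $p$, we may assume that $\mathds{1}^Tp=0$. A trajectory with $x(0)=\bar x+p$ then satisfies, for all $t\geq0$,
\begin{equation}\label{trap}
\mathds{1}^T(x(t)-\bar x)=0,\quad p^T(x(t)-\bar x)\geq\|p\|^2>0 .
\end{equation}

If it converged to $\mathcal{E}_{\mathrm{tot}}$, there would be balanced states $\xi(t)$ with $x(t)-\xi(t)\to0$. By (\ref{trap}), $s(t):=\mathds{1}^T(\xi(t)-\bar x)/n$ would tend to $0$. The gradient $\nabla\bar H(\xi)$ is a multiple of $\mathds{1}$, and so it is orthogonal to $\bar x+s\mathds{1}-\xi$. Convexity now gives
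\[
0\leq\bar H(\xi(t))\leq\bar H(\bar x+s(t)\mathds{1})\to0 .
\]
Since $\bar H$ is continuous, radially unbounded and zero only at $\bar x$, it follows that $\xi(t)\to\bar x$. Then $x(t)\to\bar x$, which contradicts (\ref{trap}). Hence (c) fails.
\end{proof}

\section{CONCLUSIONS}

The cycle condition of Wei and van der Schaft provides a circulation strictly inside the flow constraints. Relative to this circulation every edge is bi-directional, and under (H1) and (H2) load balancing follows from one energy identity and the invariance principle. On a weakly connected graph, such a circulation is also necessary for convergence from all initial states.

The argument gives no rate of convergence. It also does not cover controllers in which the ratio of proportional to integral gain varies from edge to edge, because the computation (\ref{Vdot}) relies on a common ratio.

\end{document}
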